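# A SHORT PROOF OF EXISTENCE FOR OPTIMAL CONTROL AND VARIATIONAL PROBLEMS ON TIME SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof of the theorem of Zhan, Wei, Li and Xu that a feasible terminal-constrained control problem for a scalar semilinear system on a compact time scale has an optimal solution. As in their theorem, the nonlinearity is of Carathéodory type with linear growth, the control set is compact and convex, and the target is closed. The running cost is lower semicontinuous in state and control, convex in the control, and quadratically coercive in both. A nonmeasurable running cost is integrated in the upper sense. One application of Fatou's lemma, to costs modified by a linear term, shows that the limit of a minimizing sequence is both admissible and optimal. The argument needs no Gronwall inequality, Arzelà–Ascoli theorem, Mazur lemma or measurable selection. It also covers the fixed-endpoint problem of the calculus of variations with such a running cost.*

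**Keywords:** Time scales, Optimal control, Calculus of variations, Fatou's lemma

## 1. Introduction

Many controlled processes run continuously during some periods and in discrete steps during others. A stock that is used throughout a season and replenished between seasons is an example. Hilger's calculus on time scales [1,2] describes such a process by a single equation on a closed subset of the real line. Before necessary conditions are used to locate an optimal control for this equation, one should know that such a control exists.

Existence was studied for linear systems in [3] and for nonlinear systems in [4]. Zhan, Wei, Li and Xu [5] treated semilinear systems with a terminal constraint and a lower semicontinuous running cost. Further existence theorems appear in [6-8]. Our purpose is to simplify the proof of the main result of [5]. That proof has two parts. The first establishes compactness and closure properties of trajectories, using generalized exponentials, Gronwall's inequality and the Arzelà–Ascoli theorem. The second is a strong-weak lower semicontinuity theorem for the cost.

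Semicontinuity theorems of this kind are classical [9] and have several proofs. Berkovitz [10] and Ekeland and Temam [11] form convex combinations by Mazur's lemma and extract an almost everywhere convergent subsequence. They then need a closure argument at each time, because the states within a combination differ. Balder [12] uses Young measures. The elementary proof of Roskovec and Soudský [13], for continuous integrands, combines the theorems of Egorov and Lusin with estimates on partitions. Closest to ours is the duality proof of Rockafellar [14], also presented by Clarke [15, Chapter 6]. It expresses the cost as a supremum of integrals involving the Hamiltonian, and relies on normal integrands and measurable selections.

We remove the first part altogether and shorten the second. The nonlinear term of the equation becomes an additional weakly convergent unknown, so that the states converge pointwise by the definition of weak convergence. In place of the Hamiltonian we use a lower limit taken along the minimizing sequence itself. This lower limit is automatically measurable, and Fatou's lemma applies to it directly. The resulting proof consists of Lemma 4.1 and Theorem 4.1, after the change of form in Lemma 3.1.

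Several devices are borrowed. Conjugate functions and infinite penalties for constraints come from Rockafellar [14,16]. Piecewise constant slopes are a standard localization device [17], and upper integrals were used in this subject by Balder [18]. The semicontinuity statement itself is not claimed as new.

Let $\mathbb T$ be a time scale with $a=\min\mathbb T<b=\max\mathbb T$, and put $I=[a,b)_{\mathbb T}$. The control system is

$$
y^\Delta(t)+p(t)y^\sigma(t)=f(t,y(t))+m(t)u(t)\quad \Delta\text{-a.e. on } I,\qquad y(a)=y_0. \tag{1}
$$

Here $m\in L^2_{\mathbb T}$, and $p$ is regressive and rd-continuous. As in [5], rd-continuity includes a finite left limit at $b$ when $b$ is left-dense, so $p$ is bounded. Given $\mathcal U,\mathcal S\subseteq\mathbb R$, set

$$
\mathcal U_{ad}=\{u\in L^2_{\mathbb T}: u(t)\in\mathcal U\ \ \Delta\text{-a.e.}\},
$$

$$
\mathcal A=\{(y,u)\in W^{1,2}_{\mathbb T}\times\mathcal U_{ad}: (1)\text{ holds and } y(b)\in\mathcal S\}.
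$$

**Problem (P).** Minimize over $\mathcal A$ the cost

$$
J(y,u)=\int_I l(t,y(t),u(t))\,\Delta t. \tag{2}
$$

## 2. Preliminaries

We use the notation of [2]. Thus $\sigma$ is the forward jump operator, $\mu(t)=\sigma(t)-t$, and $y^\sigma=y\circ\sigma$. Regressivity of $p$ means that $1+\mu p$ never vanishes.

Measurability, "a.e." and $L^2_{\mathbb T}$ refer to the Lebesgue $\Delta$-measure on $I$, whose total mass is $b-a$. The $\Delta$-integral of a function is the Lebesgue integral of its extension that is constant on each gap $[t,\sigma(t))$ [19]. Elements of $W^{1,2}_{\mathbb T}$ are identified with their continuous representatives on $\mathbb T$.

Besides basic integration theory and weak compactness in $L^2$, the existence of optimal pairs rests on the following two facts.

**Lemma 2.1.** [20] **(Fundamental theorem of calculus)** *A function $y$ belongs to $W^{1,2}_{\mathbb T}$ if and only if, for some $g\in L^2_{\mathbb T}$,*

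$$
y(t)=y(a)+\int_{[a,t)_{\mathbb T}}g(s)\,\Delta s,\qquad t\in\mathbb T.
$$

*In that case $y^\Delta=g$ and $y^\sigma=y+\mu y^\Delta$ a.e.*

**Lemma 2.2. (Fenchel–Moreau formula)** *Let $\varphi:\mathbb R^2\to[0,+\infty]$ be convex and lower semicontinuous, with $\varphi(\zeta)\ge\varepsilon|\zeta|^2$ for some $\varepsilon>0$. Put $\varphi^*(q)=\sup_\zeta[q\cdot\zeta-\varphi(\zeta)]$. Then*

$$
\varphi(z)=\sup_{q\in\mathbb Q^2}\,[q\cdot z-\varphi^*(q)],\qquad z\in\mathbb R^2.
$$

**Proof:** This is trivial if $\varphi\equiv+\infty$. Otherwise the formula with $q$ ranging over $\mathbb R^2$ is [21, Theorem 12.2]. The convex function $\varphi^*$ is then finite, since $\varphi^*(q)\le|q|^2/(4\varepsilon)$. Hence it is continuous, and rational $q$ suffice. ∎

## 3. Existence and Uniqueness of the Solution for a Control System

We use the following assumptions.

**[HU]** The set $\mathcal U$ is closed and convex, and either $\mathcal U$ or the function $m$ is bounded.

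**[HF]**

(i) $f(t,y)$ is measurable in $t$ and continuous in $y$.

(ii) $|f(t,y)|\le L_1(1+|y|)$ for a constant $L_1$.

(iii) $|f(t,x)-f(t,y)|\le L_2|x-y|$ for a constant $L_2$.

In [5] the set $\mathcal U$ is compact and convex, so [HU] holds. Define

$$
F(t,y)=\frac{f(t,y)-p(t)y}{1+\mu(t)p(t)},\qquad B(t)=\frac{m(t)}{1+\mu(t)p(t)}.
$$

**Lemma 3.1. (Explicit form)** *Assume [HU] and [HF](i), (ii). Then $B\in L^2_{\mathbb T}$, and $F$ is measurable in $t$, continuous in $y$, and satisfies $|F(t,y)|\le C(1+|y|)$ for some $C>0$. For $u\in\mathcal U_{ad}$ we have $Bu\in L^2_{\mathbb T}$, and $y$ is a $W^{1,2}_{\mathbb T}$ solution of (1) if and only if it is continuous and*

$$
y(t)=y_0+\int_{[a,t)_{\mathbb T}}\big[F(s,y(s))+B(s)u(s)\big]\,\Delta s,\qquad t\in\mathbb T. \tag{3}
$$

**Proof:** Since $p$ is bounded and $\sum_{t\in I}\mu(t)\le b-a$, we have $|\mu p|>1/2$ at only finitely many points. By regressivity, $1/(1+\mu p)$ is therefore bounded. This gives the assertions about $F$, $B$ and $Bu$. Substituting $y^\sigma=y+\mu y^\Delta$ turns the equation in (1) into $y^\Delta=F(t,y)+Bu$, and Lemma 2.1 applies. ∎

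The next theorem shows that minimizing over pairs is the same as minimizing over controls, which is how [5] states the problem. It is not used in proving Theorem 4.1. The weighted norm is Bielecki's [22].

**Theorem 3.1. (Existence and uniqueness of the state)** *Under [HU] and [HF], system (1) has exactly one solution in $W^{1,2}_{\mathbb T}$ for each $u\in\mathcal U_{ad}$.*

**Proof:** Let $K>0$ be a Lipschitz constant of $F$ in $y$, and give $C(\mathbb T)$ the norm $\|y\|=\max_t e^{-2Kt}|y(t)|$. The right side of (3) defines a map $\Phi$ of $C(\mathbb T)$ into itself. Since $e^{2Ks}$ is increasing,

$$
|\Phi x(t)-\Phi y(t)|\le K\|x-y\|\int_{[a,t)_{\mathbb T}}e^{2Ks}\Delta s\le K\|x-y\|\int_a^t e^{2Ks}ds\le\tfrac12e^{2Kt}\|x-y\|.
$$

Thus $\Phi$ is a contraction and has a unique fixed point. ∎

## 4. Main Results

The target and the running cost $l:I\times\mathbb R\times\mathbb R\to(-\infty,+\infty]$ are subject to the following assumptions.

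**[HL]**

(i) $\mathcal S$ is closed.

(ii) There are $h\in L^1_{\mathbb T}$ and $\lambda,\kappa>0$ such that, for a.e. $t$, the function $l(t,y,w)$ is lower semicontinuous in $(y,w)$, convex in $w$, and satisfies

$$
l(t,y,w)\ge h(t)+\lambda|y|^2+\kappa|w|^2\qquad\text{for all } y,w\in\mathbb R.
$$

In [5], $l$ is also assumed measurable in $t$. Even then the integrand in (2) need not be measurable (Example 4.1), so we read (2) as the upper integral

$$
J(y,u)=\inf\Big\{\int_I g\,\Delta t:\ g\text{ measurable},\ g(t)\ge l(t,y(t),u(t))\text{ a.e.}\Big\}.
$$

This equals the ordinary integral whenever the latter is defined.

**Lemma 4.1. (Passage to the limit)** *Let $\varepsilon>0$. Suppose that, for a.e. $t$, the function $L(t,\cdot,\cdot):\mathbb R\times\mathbb R^2\to[0,+\infty]$ is lower semicontinuous, convex in its last argument, and satisfies $L(t,y,z)\ge\varepsilon|z|^2$. Let $y_n\to y$ pointwise on $I$, let $z_n\to z$ weakly in $L^2_{\mathbb T}(I,\mathbb R^2)$, and let $c_n$ be measurable with $c_n(t)\ge L(t,y_n(t),z_n(t))$ a.e. Then there is a measurable $G$ such that*

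$$
L(t,y(t),z(t))\le G(t)\ \text{ a.e.}\qquad\text{and}\qquad\int_I G\,\Delta t\le\liminf_n\int_I c_n\,\Delta t.
$$

**Proof:** Define the measurable functions

$$
G_q(t)=\liminf_n\big[c_n(t)+q\cdot(z(t)-z_n(t))\big]\quad(q\in\mathbb Q^2),\qquad G=\sup_{q\in\mathbb Q^2}G_q.
$$

Outside a null set of $t$ we have, for all $n$ and $q$,

$$
c_n+q\cdot(z-z_n)\ \ge\ \varepsilon|z_n|^2+q\cdot(z-z_n)\ \ge\ q\cdot z-\frac{|q|^2}{4\varepsilon}. \tag{4}
$$

*The pointwise bound.* Fix $t$ outside the exceptional null sets, and put $\varphi=L(t,y(t),\cdot)$. If $G_q(t)<+\infty$, take a subsequence realizing this lower limit. Along it $z_n(t)$ is bounded, by (4), so we may assume that $z_n(t)\to\zeta$. Lower semicontinuity gives

$$
G_q(t)\ \ge\ \varphi(\zeta)+q\cdot(z(t)-\zeta)\ \ge\ q\cdot z(t)-\varphi^*(q).
$$

The inequality between the outer members also holds if $G_q(t)=+\infty$. Taking the supremum over $q$ and using Lemma 2.2, we get $G(t)\ge\varphi(z(t))$.

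*The integral bound.* Enumerate $\mathbb Q^2$ as $q_1=0,q_2,\dots$, and fix $k$. Let $q(t)$ be the first of $q_1,\dots,q_k$ at which $G_{q_i}(t)$ is largest. Then $q(\cdot)$ is measurable and bounded. So the right side of (4), with $q=q(t)$, is integrable, and Fatou's lemma gives

$$
\int_I\max_{i\le k}G_{q_i}\,\Delta t\ \le\ \liminf_n\int_I\big[c_n+q(t)\cdot(z-z_n)\big]\,\Delta t\ =\ \liminf_n\int_I c_n\,\Delta t.
$$

The equality holds by weak convergence. The maxima are at least $G_0\ge0$ and increase to $G$ as $k\to\infty$. Monotone convergence completes the proof. ∎

**Theorem 4.1. (Existence for Problem (P))** *Assume [HU], [HF](i), (ii) and [HL]. If $\mathcal A\neq\emptyset$, then $J$ attains its infimum on $\mathcal A$.*

**Proof:** Let $j=\inf_{\mathcal A}J$, so that $j\ge\int_I h\,\Delta t$. If $j=+\infty$, every pair in $\mathcal A$ is optimal, so suppose that $j$ is finite. For $z=(v,w)\in\mathbb R^2$ define

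$$
L(t,y,z)=\begin{cases}l(t,y,w)-h(t)+1,&\text{if } v=F(t,y)\text{ and } w\in\mathcal U,\\ +\infty,&\text{otherwise.}\end{cases}
$$

For fixed $t$, the two constraints define a closed set of $(y,z)$ whose section at each $y$ is convex. On that set, for a.e. $t$, we have $L\ge1+\lambda y^2+\kappa w^2$ and $v^2\le2C^2(1+y^2)$. Hence $L$ satisfies the hypotheses of Lemma 4.1 for some $\varepsilon>0$.

Choose $(y_n,u_n)\in\mathcal A$ and measurable $g_n\ge l(\cdot,y_n,u_n)$ with $\int_I g_n\,\Delta t\to j$. Put $z_n=(F(\cdot,y_n),u_n)$ and $c_n=g_n-h+1$. Then

$$
c_n\ge L(\cdot,y_n,z_n)\ge\varepsilon|z_n|^2\quad\text{a.e.}
$$

So $(z_n)$ is bounded in $L^2_{\mathbb T}$, and after passing to a subsequence it converges weakly to some $z=(v,u)$. Since $B\in L^2_{\mathbb T}$, formula (3) shows that, for every $t\in\mathbb T$,

$$
y_n(t)\ \to\ y(t):=y_0+\int_{[a,t)_{\mathbb T}}(v+Bu)\,\Delta s. \tag{5}
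$$

In particular $y(b)\in\mathcal S$.

Lemma 4.1 now provides a measurable $G\ge L(\cdot,y,z)$ with

$$
\int_I G\,\Delta t\le j+\int_I(1-h)\,\Delta t<+\infty.
$$

Thus $L(\cdot,y,z)$ is finite a.e., which means that $u\in\mathcal U$ and $v=F(\cdot,y)$ a.e. By (5) and Lemmas 2.1 and 3.1, $(y,u)\in\mathcal A$. Finally, $G+h-1$ is a measurable majorant of $l(\cdot,y,u)$ with integral at most $j$. Therefore $J(y,u)=j$. ∎

Taking $\mathcal U$ compact and adding [HF](iii), we obtain [5, Theorem 4.1]. The variational result [5, Theorem 4.2] corresponds to $\mathcal U=\mathbb R$. This set is not compact, but it is allowed by [HU] when $m$ is bounded.

**Theorem 4.2. (Existence for the calculus of variations)** *Assume [HL](ii), and let $\xi,\eta\in\mathbb R$. Then $J(y,y^\Delta)$ attains its infimum on*

$$
\{y\in W^{1,2}_{\mathbb T}: y(a)=\xi,\ y(b)=\eta\}.
$$

**Proof:** Apply Theorem 4.1 with $p=f=0$, $m=1$, $\mathcal U=\mathbb R$, $y_0=\xi$ and $\mathcal S=\{\eta\}$. The affine function joining the boundary values shows that $\mathcal A\ne\emptyset$. ∎

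The following example explains our reading of (2). Under the hypotheses of [5], one cannot simply discard the pairs whose integrand is nonmeasurable.

**Example 4.1.** Take $\mathbb T=[0,1]$, $y'=u$, $y(0)=0$, $\mathcal U=[0,2]$ and $\mathcal S=\mathbb R$. Let $E\subset[0,1]$ be a Bernstein set, so that every measurable subset of $E$ or of $[0,1]\setminus E$ is null. The function

$$
l(t,y,w)=(y-t)^2+(w-1)^2+1-\chi_E(t)\chi_{\{t\}}(y)
$$

is measurable in $t$ and satisfies [HL](ii).

If a pair has a measurable integrand, then the closed set $Z=\{t:y(t)=t\}$ has a measurable intersection with $E$. Hence $Z$ is null, and the cost exceeds $1$. The controls $u\equiv1+1/n$ give measurable integrands and costs tending to $1$. So there is no minimizer among pairs with measurable integrand. With the upper integral, the pair $y(t)=t$, $u\equiv1$ has cost $1$ and is optimal.

## 5. Conclusion

The existence theorems of [5] follow from one weakly convergent subsequence and one lemma based on Fatou's inequality. That lemma yields the state equation, the control constraint and optimality together. The Lipschitz condition is needed only for uniqueness of the state, and the control set may be unbounded when $m$ is bounded.

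## References

[1] S. Hilger, Analysis on measure chains: A unified approach to continuous and discrete calculus, *Results Math.*, vol.18, pp.18-56, 1990.

[2] M. Bohner and A. Peterson, *Dynamic Equations on Time Scales: An Introduction with Applications*, Birkhäuser, 2001.

[3] Z. Zhan and W. Wei, On existence of optimal control governed by a class of the first-order linear dynamic systems on time scales, *Appl. Math. Comput.*, vol.215, pp.2070-2081, 2009.

[4] Y. Peng, X. Xiang and Y. Jiang, Nonlinear dynamic systems and optimal control problems on time scales, *ESAIM Control Optim. Calc. Var.*, vol.17, pp.654-681, 2011.

[5] Z. Zhan, W. Wei, Y. Li and H. Xu, Existence for calculus of variations and optimal control problems on time scales, *Int. J. Innov. Comput. Inf. Control*, vol.8, no.5(B), pp.3793-3808, 2012.

[6] I. L. D. Santos and G. N. Silva, Filippov's selection theorem and the existence of solutions for optimal control problems in time scales, *Comput. Appl. Math.*, vol.33, pp.223-241, 2014.

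[7] D. A. Carlson, The existence of optimal controls for problems defined on time scales, *J. Optim. Theory Appl.*, vol.166, 2015.

[8] L. Bourdin and E. Trélat, Optimal sampled-data control, and generalizations on time scales, *Math. Control Relat. Fields*, vol.6, pp.53-94, 2016.

[9] A. D. Ioffe, On lower semicontinuity of integral functionals. I, *SIAM J. Control Optim.*, vol.15, pp.521-538, 1977.

[10] L. D. Berkovitz, Lower semicontinuity of integral functionals, *Trans. Amer. Math. Soc.*, vol.192, pp.51-57, 1974.

[11] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.

[12] E. J. Balder, A general approach to lower semicontinuity and lower closure in optimal control theory, *SIAM J. Control Optim.*, vol.22, pp.570-598, 1984.

[13] T. G. Roskovec and F. Soudský, An elementary proof of Marcellini Sbordone semicontinuity theorem, *Kybernetika*, vol.59, pp.723-736, 2023.

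[14] R. T. Rockafellar, Existence theorems for general control problems of Bolza and Lagrange, *Adv. Math.*, vol.15, pp.312-333, 1975.

[15] F. Clarke, *Functional Analysis, Calculus of Variations and Optimal Control*, Springer, 2013.

[16] R. T. Rockafellar, Optimal arcs and the minimum value function in problems of Lagrange, *Trans. Amer. Math. Soc.*, vol.180, pp.53-83, 1973.

[17] G. Buttazzo, *Semicontinuity, Relaxation and Integral Representation in the Calculus of Variations*, Longman, 1989.

[18] E. J. Balder, On seminormality of integral functionals and their integrands, *SIAM J. Control Optim.*, vol.24, pp.95-121, 1986.

[19] A. Cabada and D. R. Vivero, Expression of the Lebesgue Δ-integral on time scales as a usual Lebesgue integral; application to the calculus of Δ-antiderivatives, *Math. Comput. Modelling*, vol.43, pp.194-207, 2006.

[20] R. P. Agarwal, V. Otero-Espinar, K. Perera and D. R. Vivero, Basic properties of Sobolev's spaces on time scales, *Adv. Difference Equ.*, Article ID 38121, 2006.

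[21] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[22] A. Bielecki, Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires, *Bull. Acad. Polon. Sci. Cl. III*, vol.4, pp.261-264, 1956.
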